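\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Minimax Regret for the Multi-Armed Bandit Problem with Markovian Rewards and No Mixing Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rested multi-armed bandits with Markovian rewards when nothing is assumed about how fast the arms mix. The regret $R(m)$ is measured against the optimal policy that knows the statistics. At any single horizon $m$ its worst case is linear. We show that an instance can be hard only on a few time scales, and we determine how few. Our criterion is $\sum_{m\le n}R(m)/m^2$, which weights all time scales equally and is of order $\ln n$ for a policy that does not learn. For $K$ arms with $S$ states in total and arbitrary initial states, its minimax value is $(\lceil (S-K)/2\rceil+o(1))\ln\ln n$. For stationary arms with no limit on the number of states, its minimax order is $\ln(K\lambda)\ln\lambda$ for all $n\ge K$, where $\lambda=1+\ln n/\ln K$. For fixed $K$ this is $(\ln\ln n)^2$. Both rates are attained by sample mean based policies that are given only $K$, and both upper bounds hold even against a player who sees all rewards in advance.
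\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the bandit problem in which each arm is an unknown Markov chain that moves only when it is played. We ask what a player can guarantee uniformly over all transition matrices.

The bandit problem goes back to Robbins \cite{robbins}. For iid rewards, Lai and Robbins \cite{lai} found the optimal logarithmic growth of the regret, and Auer et al.\ \cite{auer} gave finite time logarithmic bounds for the sample mean based UCB policy. Anantharam et al.\ \cite{anantharam} extended the asymptotic theory to one-parameter families of rested Markov chains. Moulos \cite{moulos} obtained asymptotically optimal finite time bounds for exponential families of chains. Gast et al.\ \cite{gast} learn the Gittins index policy \cite{gittins} in a discounted model in which the arms are reset between episodes.

Our starting point is the work of Tekin and Liu \cite{tekin}; see also \cite{tekin2}. They dropped the parametric model and proved that UCB has logarithmic regret when its exploration constant is at least $90S_{\max}^2r_{\max}^2/\epsilon_{\min}$. Here $S_{\max}$ bounds the number of states, $r_{\max}$ bounds the rewards, and $\epsilon_{\min}$ is the smallest eigenvalue gap. They pointed out two limitations. The player needs prior bounds on these quantities, and the benchmark is the best single arm, which is in general not the optimal policy.

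The recent work of Hira et al.\ \cite{hira} treats a model with hidden states that contains the rested one, again with the single arm benchmark. Without prior knowledge they obtain nearly logarithmic regret on each fixed instance. For a worst-case bound, of order $\sqrt{n\ln n}$, they assume a known bound on the bias functions. The guarantees in these works without resets depend on a mixing parameter, and they give nothing uniform as this parameter degenerates.

At a single horizon this cannot be repaired, because a two-state arm that switches on the time scale of the horizon forces linear regret (Section \ref{sec:example}). Such an arm is, however, tuned to one horizon. We therefore ask on how many time scales one instance can be hard. Let $R(m)$ be the regret at horizon $m$ against the optimal policy that knows the instance. We study the \emph{integrated regret}
\[
A(n)=\sum_{m=1}^n\frac1m\cdot\frac{R(m)}m .
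\]
After division by $\sum_{m\le n}1/m$, this is the regret per play at a log-uniformly distributed horizon. For rewards in $[0,1]$ every policy has $A(n)\le 1+\ln n$. In the worst case UCB does no better than this order, whatever its exploration constant.

We prove the following.
\begin{enumerate}
\item For stationary arms, a sample mean based index policy has $A(n)=O(\ln(K\lambda_n)\ln\lambda_n)$, where $\lambda_n=1+\ln n/\ln K$. The constant is absolute. The arms need not be Markov or even ergodic. A nonstationary start costs a factor of one plus its relative entropy (Theorem \ref{thm:upper}).
\item This order is optimal for all $n\ge K\ge2$, already for finite, irreducible, aperiodic and reversible chains with observed states (Theorem \ref{thm:lower}).
\item For arms with $S$ states in total and arbitrary initial states, the minimax value of $A(n)$ is $(\lceil (S-K)/2\rceil+o(1))\ln\ln n$. One policy attains this constant for all $S$ (Theorem \ref{thm:finite}).
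\end{enumerate}
The upper bounds hold against the best allocation in hindsight, chosen separately for each horizon. They also bound the loss against the Gittins index policy, integrated over the discount factor.

The principle that a bounded average cannot move on every scale is old. It underlies upcrossing and oscillation inequalities in ergodic theory \cite{bishop,jones}. In learning it appears in selective prediction \cite{drucker,qiao}, in the local repetition lemma of Feige et al.\ \cite{feige}, and in lookahead identification of an arm \cite{brukhim}. We borrow from this literature the martingale of dyadic block averages. The usual variance argument allows order $\Delta^{-2}$ scales on which an average moves by $\Delta$, and here that would give only a power of $\ln n$. We show that the moves which cause regret obey a bound of order $\Delta^{-1}$, with only logarithmic dependence on $K$.

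Section \ref{sec:problem} sets up the model. Sections \ref{sec:policy}, \ref{sec:lower} and \ref{sec:finite} prove the three theorems. Section \ref{sec:discussion} discusses consequences, Section \ref{sec:example} treats two-state arms, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

There are $K\ge2$ independent arms. Arm $i$ is a Markov chain $(Z^i_s)_{s\ge1}$ on a finite set $S^i$, with initial distribution $q^i$. Its $s$th play pays $X^i_s=r^i(Z^i_s)\in[0,1]$ and moves it to $Z^i_{s+1}$. The state spaces, transition matrices and reward functions are unknown. A policy plays one arm per step. It may be randomized, and it may use the past rewards and the past and present states of all arms. In the lower bounds it may also depend on $n$.

Let $T^i(m)$ be the number of plays of arm $i$ in the first $m$ steps, and put
\[
F^i(l)=\sum_{s\le l}X^i_s,\qquad G(m)=\sum_iF^i(T^i(m)),\qquad
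W(m)=\max_{m_1+\dots+m_K=m}\ \sum_iF^i(m_i).
\]
Thus $G(m)$ is the reward of the player, and $W(m)$ is the reward of the best allocation in hindsight. Let
\[
\rho(m)=\frac{W(m)-G(m)}m\in[0,1].
\]
The regret of a policy $\alpha$ is $R(m)=\sup_{\alpha'}E^{\alpha'}G(m)-E^\alpha G(m)$, where $\alpha'$ may depend on the instance and on $m$. Since $\alpha'$ sees the initial states, $R(m)$ is the average of the regrets conditional on the initial states, and each of these is nonnegative. We have
\[
A(n)=\sum_{m\le n}\frac{R(m)}{m^2}\ \le\ \bar A(n):=E\sum_{m\le n}\frac{\rho(m)}m .
\]
We prove the upper bounds for $\bar A$ and the lower bounds for $A$.

The \emph{weight} of a set of horizons is the sum of $1/m$ over the set. An octave $[2^j,2^{j+1})$ has weight at most $1$. For an integer $\sigma\ge1$ and $Q\ge1$, the interval $[\sigma,Q\sigma)$ has weight between $\ln Q$ and $1+\ln Q$.

The first lemma is a standard quantitative form of Lemma 2.1 of \cite{anantharam}, on which the analysis in \cite{tekin} also rests.

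\begin{lemma}\label{lem:wald}
Consider one arm. Suppose that either (a) some state $y$ is reached from every state in expected time at most $H$, or (b) the chain is irreducible and aperiodic, and copies started at any two states can be coupled to meet in expected time at most $H$. Let $\mu$ be the stationary mean reward. Then, under any policy,
\[
|EF(T(m))-\mu ET(m)|\le H,\qquad E(F(l)-l\mu)^2\le(1+2H)l .
\]
\end{lemma}

\begin{proof}
In case (a), let $h(z)$ be the expected sum of $X_s-\mu$ before hitting $y$ from $z$. It lies in $[-\mu H,(1-\mu)H]$. In case (b), let $h(z)=\sum_s(E_zX_s-\mu)$. In both cases $h=r-\mu+Ph$, where $P$ is the transition matrix, and $\max h-\min h\le H$.

Hence $F(s)-s\mu+h(Z_{s+1})$ is a martingale. It remains one when all randomness independent of the chain is added to the filtration, and then $T(m)$ is a bounded stopping time. This gives the first bound. For the second, expand the square and use $|E[\sum_{s<s'\le l}(X_{s'}-\mu)\mid Z_1,\dots,Z_{s+1}]|\le H$.
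\end{proof}

The lower bounds use the following coupling. Suppose that a coin with success probability at most $1/\tau$ is tossed at each play of arm $i$, and that two systems evolve identically until the first success. Counting the expected number of successes gives
\begin{equation}\label{eq:coin}
P(\text{a success occurs in the first $m$ steps})\le ET^i(m)/\tau,
\end{equation}
where the expectation may be taken in either system.

We also need a maximal inequality for two arms whose averages are taken over unrelated intervals. Fix an integer $p_0$. Call a finite nonempty interval of $\mathbb Z$ \emph{anchored} if it starts at $0$ or ends at $p_0$. For a sequence $U$, let $U^*$ be the supremum of its averages over anchored intervals.

\begin{lemma}\label{lem:max}
If $(U_p)_{p\in\mathbb Z}$ and $(V_p)_{p\in\mathbb Z}$ are independent, bounded and stationary, then for $a>0$,
\[
P(U^*+V^*\ge a)\le 64\,E(U_0+V_0)^+/a .
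\]
\end{lemma}

\begin{proof}
By a union bound over four cases, together with shifts and time reversal, it suffices to prove the bound with constant $16$ when only intervals starting at $0$ are used.

Let $f,g$ be the nonincreasing rearrangements of $U_0,V_0$ on $(0,1]$. Put $\bar f(v)=v^{-1}\int_0^vf$, and define $\bar g$ likewise. The maximal ergodic theorem \cite{krengel} states that $E[(U_0-\theta)I(U^*>\theta)]\ge0$ for every $\theta$. So $\bar f(v)\ge\theta$ whenever $v=P(U^*>\theta)>0$. It follows that $U^*$ is stochastically dominated by $\bar f$ evaluated at a uniform point. The same holds for $V^*$ and $\bar g$. By independence, $P(U^*+V^*\ge a)$ is at most the area of
\[
\mathcal D=\{(v,w)\in(0,1]^2:\ \bar f(v)+\bar g(w)\ge a\}.
\]

This set is closed under decreasing either coordinate. Among its points with both coordinates in $\{1,\frac12,\frac14,\dots\}$, let $(v_k,w_k)$ be the maximal ones. The rectangles $(0,2v_k]\times(0,2w_k]$ cover $\mathcal D$, so its area is at most $4\sum_kv_kw_k$.

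By maximality the $v_k$ are distinct, and so are the $w_k$. Hence the sets $B_k=(v_k/2,v_k]\times(0,w_k/2]$ are pairwise disjoint, and so are the sets $B'_k=(0,v_k/2]\times(w_k/2,w_k]$. Moreover,
\[
\iint_{B_k\cup B_k'}(f(v)+g(w))\,dv\,dw=\frac{v_kw_k}2\bigl(\bar f(v_k)+\bar g(w_k)\bigr)\ge\frac{a\,v_kw_k}2 .
\]
Summing over $k$ gives $\frac a2\sum_kv_kw_k\le2E(U_0+V_0)^+$, which proves the claim.
\end{proof}

\section{An Index Policy and Its Integrated Regret}\label{sec:policy}

We use the inflated sample mean index of Cowan and Katehakis \cite{cowan}, who studied its almost sure behavior on a fixed instance. Let $\delta_t\in(0,1]$ be nonincreasing, with $t\delta_t$ nondecreasing, and put $b_t=t\delta_t/K$.

\begin{framed}
\noindent\textbf{ISM (Inflated Sample Mean)}\\
At step $t$, give arm $i$ the index
\[
\frac{F^i(T^i(t-1))+b_t}{T^i(t-1)},
\]
which is $+\infty$ if the arm has not been played. Play the arm with the largest index, breaking ties by a fixed order.
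\end{framed}

The analysis has two parts. Lemma \ref{lem:path} shows that the regret is large only if the lead of one arm over the others is reversed or changes by a constant factor. Lemma \ref{lem:drift} charges the probability of this event to the increase of a bounded convex function. In Lemma \ref{lem:path}, any arm may take the role of arm $1$.

\begin{lemma}\label{lem:path}
Fix $m$ with $\delta_mb_m\ge1$. Suppose that $0\le\ell^i\le u^i\le1$ satisfy
\begin{equation}\label{eq:segments}
\ell^i|\mathcal I|-\delta_mb_m\le\sum_{s\in \mathcal I}X^i_s\le u^i|\mathcal I|+\delta_mb_m
\end{equation}
for every arm $i$ and every initial or final segment $\mathcal I$ of $\{1,\dots,m\}$. Let $u=\max_{j\ne1}u^j$, let $\gamma=\ell^1-u$, and let $\Gamma\ge(u^1-u)^+$. If $\Delta\ge\delta_m$ and ISM has $\rho(m)\ge30\Delta$, then
\begin{equation}\label{eq:event}
\gamma\le-\Delta\qquad\text{or}\qquad\Gamma\ge6\max(\gamma,\Delta).
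\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=\delta_m$, $b=b_m$, $T^i=T^i(m)$ and $\nu=1-T^1/m$. Note that $Kb=\delta m$ and $1\le\delta b\le b$.

At a step $t\in(\delta m,m]$ we have $\delta b\le b_t\le b$, so the index of arm $1$ is at least $\ell^1$. If the last play of an arm $j\ne1$ occurs at such a step, then $F^j(T^j-1)+b\ge\ell^1(T^j-1)$, and hence $F^j(T^j)\ge\ell^1T^j-2b$. The other arms $j\ne1$ have at most $\delta m$ plays in total. Therefore
\[
\ell^1\nu m-2(K-1)b-\delta m\le\sum_{j\ne1}F^j(T^j)\le u\nu m+(K-1)b .
\]
Comparing the two ends gives $\gamma\nu\le4\delta$. The left inequality and $F^1(m)-F^1(T^1)\le u^1\nu m+b$ give
\[
F^1(m)-G(m)\le(u^1-\ell^1)\nu m+3\delta m .
\]
Every allocation arises from the one that plays only arm $1$ by replacing a final segment with initial segments of other arms. Hence $W(m)-F^1(m)\le\gamma^-m+\delta m$, where $\gamma^-=\max(-\gamma,0)$. Since $u^1-\ell^1\le\Gamma+\gamma^-$, we obtain
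\[
\rho(m)\le4\delta+2\gamma^-+\Gamma\nu .
\]
If \eqref{eq:event} fails, then $\gamma^-<\Delta$ and $\Gamma\nu\le6\max(4\delta,\Delta)\le24\Delta$. This gives $\rho(m)<30\Delta$.
\end{proof}

For $y\in[0,1]^K$, $c\in[0,1]$ and $\Delta\in(0,1]$, define
\[
\Psi_c(y)=\max\Bigl\{\max_iy^i,\ \max_{i\ne j}\frac{y^i+y^j+c}2\Bigr\},\qquad
\Phi=128\Bigl(\frac{\Psi_0}\Delta+\sum_a\frac{\Psi_{2a}}a\Bigr),
\]
where $a$ runs over those of $\Delta,2\Delta,4\Delta,\dots$ that are at most $1/3$. Each $\Psi_c$ is convex and symmetric, with values in $[c/2,1+c/2]$. Thus
\begin{equation}\label{eq:osc}
\max\Phi-\min\Phi\le384/\Delta .
\end{equation}

\begin{lemma}\label{lem:drift}
Let $(Y^i_p)_{p\in\mathbb Z}$, $1\le i\le K$, be independent stationary sequences in $[0,1]$ with means $x^1\ge\dots\ge x^K$. Let $u^i$ and $\ell^i$ be the supremum and the infimum of the averages of $Y^i$ over anchored intervals. Put $\gamma=\ell^1-\max_{j\ne1}u^j$ and $\Gamma=u^1-x^2$. Then the event \eqref{eq:event} has probability at most $E\Phi(Y_0)-\Phi(x)$.
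\end{lemma}

\begin{proof}
Let $d_c=E\Psi_c(Y_0)-\Psi_c(x)\ge0$, and let $a>0$.

Suppose first that $x^1-x^2\ge c$, so that $\Psi_c(x)=x^1$. With $V_p=\max_{j\ne1}Y^j_p$ we have $\Psi_c(Y_0)\ge Y^1_0+\frac12(c-Y^1_0+V_0)^+$. Hence $E(c-Y^1_0+V_0)^+\le2d_c$. For $U_p=c-Y^1_p$ we have $U^*+V^*\ge c-\gamma$, so Lemma \ref{lem:max} gives
\begin{equation}\label{eq:far}
P(\gamma\le c-a)\le128\,d_c/a .
\end{equation}

Suppose next that $x^1-x^2<c$, so that $\Psi_c(x)=(x^1+x^2+c)/2$. We have
\[
\Psi_c(Y_0)\ge\tfrac12(Y^1_0+Y^2_0+c)+\tfrac12(Y^1_0-Y^2_0-c)^+ .
\]
By independence and Jensen's inequality, $E(Y^1_0-x^2-c)^+\le2d_c$. Lemma \ref{lem:max}, with one sequence constant, gives
\begin{equation}\label{eq:near}
P(\Gamma\ge c+a)\le128\,d_c/a .
\end{equation}

By \eqref{eq:far} with $c=0$, the first event in \eqref{eq:event} has probability at most $128d_0/\Delta$. On the second event, let $a$ be the smallest of $\Delta,2\Delta,\dots$ with $a\ge\gamma$. Then $\gamma\le a$ and $3a\le\Gamma\le1$. For each fixed $a$, one of \eqref{eq:far} and \eqref{eq:near} applies with $c=2a$, and it gives $P(\gamma\le a,\ \Gamma\ge3a)\le128d_{2a}/a$. Now sum over $a$.
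\end{proof}

The main theorem of this section does not use the Markov property.

\begin{theorem}\label{thm:upper}
Suppose that the joint law of the reward sequences has relative entropy at most $D$ with respect to the law of some $K$ independent stationary sequences in $[0,1]$. For $\Delta\in(0,1]$, let $B(\Delta)$ be the weight of the set of $m\le n$ with $\delta_m\le\Delta$ and $\rho(m)\ge30\Delta$. There is an absolute constant $C$ such that ISM satisfies
\begin{equation}\label{eq:count}
EB(\Delta)\le C(1+D)\,\frac{\ln(K/\delta_n)}\Delta .
\end{equation}
With $\delta_t=1/\lambda_t$, where $\lambda_t=1+\ln t/\ln K$, it satisfies, for all $n\ge K$,
\begin{equation}\label{eq:main}
\bar A(n)\le C(1+D)\ln(K\lambda_n)\ln\lambda_n .
\end{equation}
\end{theorem}

For Markov arms with stationary distributions $\pi^i$, one can take $D=\sum_i\mathrm{KL}(q^i\|\pi^i)$. This is zero for a stationary start.

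\begin{proof}
Assume first that the arms are independent and stationary. Let $N=\lceil\log_2(4K/\delta_n^2)\rceil$.

\emph{Step 1: dyadic blocks.} We randomize the origin, as in the transference principle \cite{calderon}. Let $(\tilde X^i_s)_{s\ge0}$ be copies of the reward sequences. Let $O^1,\dots,O^K$ be uniform on $\{0,\dots,2^{n+N}-1\}$, independent of each other and of $\tilde X$. Set $X^i_s=\tilde X^i_{O^i+s-1}$. By stationarity, $X$ has the right law and is independent of $(O^i)_i$.

A block of level $k$ is an interval $[p2^k,(p+1)2^k)$ with $p$ an integer. Let $M^i_k$ be the average of $\tilde X^i$ over the block of level $k$ that contains $O^i$. Let $\mathcal G_k$ be generated by $\tilde X$ and all $\lfloor O^i/2^k\rfloor$. These $\sigma$-fields grow as $k$ decreases.

Consider $m\le n$ with $2^j\le m<2^{j+1}$ and $j\ge N$, and put $w=2^{j-N}$. Split the block of level $j+N$ containing $O^i$ into blocks of length $w$. Number these cyclically, giving the number $0$ to the one that contains $O^i$. Let $Y^i_p$ be the average of $\tilde X^i$ over block number $p$.

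Given $\mathcal G_{j+N}$, the sequences $Y^i$ are independent, stationary and periodic, and the average of $Y^i$ over a period is $M^i_{j+N}$. Also $Y_0=M_{j-N}$. Order the arms by $M_{j+N}$, and apply Lemma \ref{lem:drift} conditionally with $p_0=\lfloor m/w\rfloor-1$. The event \eqref{eq:event}, which we call $\mathcal E_m$, belongs to $\mathcal G_{j-N}$ and satisfies
\begin{equation}\label{eq:onestep}
P(\mathcal E_m\mid\mathcal G_{j+N})\le E[\Phi(M_{j-N})-\Phi(M_{j+N})\mid\mathcal G_{j+N}].
\end{equation}

\emph{Step 2: large regret forces $\mathcal E_m$.} Let $\mathcal C_m$ be the event that, for every $i$, the positions $O^i,\dots,O^i+m-1$ lie in one block of level $j+N$. It is independent of $X$, and $P(\mathcal C_m)\ge1-Km2^{-j-N}\ge1/2$. On $\mathcal C_m$, for $0\le s\le m$,
\[
F^i(s)=w\sum_{0\le p<\lfloor s/w\rfloor}Y^i_p+e^i_s-e^i_0,\qquad 0\le e^i_s\le2w,
\]
where $e^i_s$ is the sum of $\tilde X^i$ from the start of block number $\lfloor s/w\rfloor$ to position $O^i+s-1$.

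So the sum over an initial or final segment is within $2w$ of the sum over an anchored or empty interval of blocks, and the two lengths differ by less than $w$. Since $4w\le\delta_mb_m$, condition \eqref{eq:segments} holds with the $\ell^i,u^i$ of Lemma \ref{lem:drift}. By periodicity $u^i\ge x^i=M^i_{j+N}$, so $\Gamma=u^1-x^2\ge(u^1-u)^+$. Lemma \ref{lem:path} now shows that, if $\delta_m\le\Delta$,
\[
\{\rho(m)\ge30\Delta\}\cap\mathcal C_m\subset\mathcal E_m .
\]
For $j\ge N$, let $\zeta_j\in[0,1]$ be the weight of the set of $m\le n$ in $[2^j,2^{j+1})$ for which $\mathcal E_m$ occurs. The horizons below $2^N$ have weight at most $N$. Therefore
\begin{equation}\label{eq:half}
E\Bigl[\sum_j\zeta_j\Bigm|X\Bigr]\ge\frac{B(\Delta)-N}2 .
\end{equation}

\emph{Step 3: an exponential moment.} Restrict all indices to one residue class modulo $2N$, and let $\Sigma$ be the sum of the $\zeta_j$ in this class. Along the class, \eqref{eq:onestep} telescopes. By \eqref{eq:osc}, $E[\sum_{j'\le j}\zeta_{j'}\mid\mathcal G_{j+N}]\le384/\Delta$. Using this for $j-2N$, and using $\zeta_j\le1$, we get
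\[
E\Bigl[\sum_{j'\le j}\zeta_{j'}\Bigm|\mathcal G_{j-N}\Bigr]\le H:=385/\Delta .
\]

We now apply Garsia's moment argument \cite{garsia}. We have $\Sigma^k\le k!\sum_{j_1\ge\dots\ge j_k}\zeta_{j_1}\cdots\zeta_{j_k}$. Condition on $\mathcal G_{j_{k-1}-N}$, sum over $j_k$, and repeat. This gives $E\Sigma^k\le k!H^k$, and hence $Ee^{\Sigma/(2H)}\le2$.

Averaging over the $2N$ classes and using convexity gives $E\exp(\sum_j\zeta_j/(4NH))\le2$. By \eqref{eq:half} and Jensen's inequality,
\begin{equation}\label{eq:exp}
E\exp\Bigl(\frac{B(\Delta)-N}{8NH}\Bigr)\le2 .
\end{equation}

\emph{Step 4: conclusion.} The variable $B(\Delta)$ is a function of the reward sequences. For a general law, apply the inequality $E_{P'}f\le\mathrm{KL}(P'\|P)+\ln E_Pe^f$ to \eqref{eq:exp}. This gives $EB(\Delta)\le N+8NH(D+\ln2)$, which is \eqref{eq:count}.

Next, $\rho(m)\le30\delta_m+30\int_{\delta_m}^1I(\rho(m)\ge30\Delta)\,d\Delta$. Therefore
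\[
\bar A(n)\le30\sum_{m\le n}\frac{\delta_m}m+30\int_{\delta_n}^1EB(\Delta)\,d\Delta .
\]
The choice $\delta_t=1/\lambda_t$ is allowed, since $t/\ln(Kt)$ is nondecreasing on the positive integers. For this choice, $\sum_{m\le n}\delta_m/m\le1+\ln K\ln\lambda_n$. Since $\lambda_n\ge2$ for $n\ge K$, we obtain \eqref{eq:main} after enlarging $C$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The factor $\ln(K\lambda_n)$ in \eqref{eq:main} reflects the number of octaves for which an improvement of a neglected arm goes unnoticed. The factor $\ln\lambda_n$ comes from improvements of many different sizes. To produce both, we use random walks on a hypercube, with rewards modeled on the tribes function of Ben-Or and Linial \cite{benor}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n\ge K\ge2$ and every policy, there are finite, irreducible, aperiodic and reversible arms, started from their stationary distributions, for which
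\[
A(n)\ge c\ln(K\lambda_n)\ln\lambda_n .
\]
\end{theorem}

\begin{proof}
Let $\lambda_*$ be a sufficiently large absolute constant. If $\lambda_n\le\lambda_*$, take one-state arms, of which a uniformly chosen one pays $1$ and the others pay $0$. The good arm is found within $m$ steps with probability at most $m/K$. So the average of $R(m)$ is at least $m/2$ for $m\le K/2$. Some instance then has $A(n)\ge\frac14\ln K$, which suffices.

Assume now that $\lambda_n>\lambda_*$, and set
\[
d=\lfloor\tfrac17\log_2\lambda_n\rfloor,\quad p=2^{-d},\quad V=\tfrac14p^{-6},\quad
\omega=\lceil40K^{1/3}/p\rceil,\quad\tau_k=\omega^{9k}.
\]
We have $\omega^3\le41^3Kp^{-3}$, $\ln\omega=O(d\ln K)$ and $\ln n=(\lambda_n-1)\ln K$. So for $\lambda_*$ large,
\begin{equation}\label{eq:params}
\frac p{32\omega^2}\ge\frac{p^5\ln\omega}{K-1},\qquad\tau_{V(d+1)}\le n .
\end{equation}

\emph{The instances.} Arm $K$ has one state and pays $1/2+p/4$. The state of each other arm is a string of $V(d+1)$ bits, initially uniform. At each play of the arm, independently for each $k$, bit $k$ is replaced by a fresh fair bit with probability $1/\tau_k$. The transition matrix is symmetric and positive, so the chain has the required properties.

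For $1\le w\le V$, the bits $k=(w-1)(d+1)+s$ with $1\le s\le d+1$ form group $w$. Draw independent labels $\xi_w\in\{0,\dots,K-1\}$, with $P(\xi_w=i)=p^5/(K-1)$ for $i\ge1$. Group $w$ is \emph{on} in arm $i$ if $\xi_w=i$ and its first $d$ bits in that arm equal $1$. Arm $i$ pays the last bit of the highest group that is on in it, and pays $1/2$ if there is none. The labels determine the instance. We bound the average of $A(n)$ over the labels.

\emph{One time scale.} Fix a bit $k$, in position $s\le d$ of group $w$, and write $\tau=\tau_k$. We consider the horizons $m\in[\omega\tau,2\omega^2\tau)$. These ranges are disjoint for different $k$, and they lie below $n$ by \eqref{eq:params}.

Condition on all initial states and on all labels except $\xi_w$. Call these data \emph{clear} if initially no group above $w$ is on in any arm. This has probability at least $1-Vp^6=3/4$. Let $\mathcal F_i$ be the event that in arm $i$, initially, bit $k$ is $0$ and all later bits of group $w$ are $1$. It has probability $2^{s-2}p$ and is independent of being clear. Fix clear data, and let $R_i(m)$ be the conditional regret when $\xi_w=i$.

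Consider the frozen system, in which the bits above $k$ are never replaced. It can be coupled to agree with the true system for $m$ steps, except with probability $2m/\tau_{k+1}$. So in our range, freezing changes the expected reward of any policy by at most $2m^2/\tau_{k+1}\le8\omega^{-5}\tau$. Let $E_i$ denote expectation in the frozen system with $\xi_w=i$.

In the frozen system, the reward of an arm $j<K$ with $j\ne\xi_w$ depends only on the groups below $w$. Its stationary mean is $1/2$, because complementing the last bit of each of these groups changes the reward $r$ to $1-r$. Two copies of these bits that use the same replacements meet in expected time at most $\sum_{k'<k}\tau_{k'}\le2\omega^{-9}\tau$. So Lemma \ref{lem:wald}(b) applies to the chain of these bits. The resulting errors for all such arms, together with the freezing errors of two policies, total at most $\eta\tau$, where $\eta=18\omega^{-5}$.

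\emph{The cost of exploring.} Put $y_i=E_0T^i(\omega^2\tau)/\tau$ for $i<K$. Comparison with always playing arm $K$ gives $R_0(m)\ge\tau(\frac p4\sum_iy_i-\eta)$ for $\omega^2\tau\le m<2\omega^2\tau$. Since also $R_0(m)\ge0$,
\begin{equation}\label{eq:null}
\sum_{\omega^2\tau\le m<2\omega^2\tau}\frac{R_0(m)}{m^2}\ge\frac1{4\omega^2}\Bigl(\frac p4\sum_iy_i-\eta\Bigr).
\end{equation}

\emph{The cost of not exploring.} Suppose that $\xi_w=i\ge1$ and that $\mathcal F_i$ holds. In the frozen system, arm $i$ has stationary mean $1/2+2^{-s-1}$. This exceeds the mean of every other arm by at least $2^{-s-2}$. Lemma \ref{lem:wald}(b) applies to arm $i$ with $H=2\tau$. Comparison with always playing arm $i$ gives
\[
R_i(m)\ge2^{-s-2}\bigl(m-E_iT^i(m)\bigr)-5\tau .
\]
The frozen systems with $\xi_w=0$ and $\xi_w=i$ agree until bit $k$ of arm $i$ is replaced. By \eqref{eq:coin}, $E_iT^i(m)\le\tau y_i+my_i\le2my_i$ for $\omega\tau\le m<\omega^2\tau$. In this range $5\tau/m\le p/8\le2^{-s-3}$, so $R_i(m)/m\ge2^{-s-3}-y_i$. Since $R_i(m)\ge0$, it follows that, whether or not $\mathcal F_i$ holds,
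\begin{equation}\label{eq:alt}
\sum_{\omega\tau\le m<\omega^2\tau}\frac{R_i(m)}{m^2}\ge\bigl(2^{-s-3}I(\mathcal F_i)-y_i\bigr)\ln\omega .
\end{equation}

\emph{Summation.} Average over $\xi_w$. Since $P(\xi_w=0)\ge1/2$, we may give \eqref{eq:null} the coefficient $1/2$. Each instance of \eqref{eq:alt} has the coefficient $p^5/(K-1)$. By \eqref{eq:params}, every $y_i$ then has a nonnegative total coefficient and can be dropped.

Now average over the data, using nonnegativity of the regret when they are not clear. The range of bit $k$ contributes at least
\[
\frac34\,p^5\cdot2^{-s-3}\cdot2^{s-2}p\,\ln\omega-\frac\eta{8\omega^2}\ge\frac{p^6\ln\omega}{64}.
\]
There are $Vd$ such bits, so some instance has $A(n)\ge d\ln\omega/256$. Finally, $d$ is of order $\ln\lambda_n$, and $\ln\omega\ge\frac13\ln K+d\ln2$ is at least a constant times $\ln(K\lambda_n)$.
\end{proof}

\section{The Exact Constant for a Fixed Number of States}\label{sec:finite}

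Let $\mathcal M(K,S)$ be the class of all instances with $\sum_i|S^i|\le S$. The initial distributions are arbitrary, and the chains may be reducible or periodic. In this section $K$ and $S$ are fixed, and all asymptotic estimates are uniform over $\mathcal M(K,S)$.

Call $s$ a \emph{discovery time} of arm $i$ if $Z^i_s$ differs from all earlier states of that arm. In particular, $s=1$ is one. Let $\sigma^i(l)$ be the last discovery time that is at most $l$. This observable quantity takes over the role of the eigenvalue gap. In this section we put
\[
\Lambda_t=\ln\ln(t+20),\qquad\delta_t=\frac1{\Lambda_t\ln(t+20)} .
\]

\begin{framed}
\noindent\textbf{FD (Forcing after Discoveries)}\\
At step $t$, an arm $i$ with $l=T^i(t-1)$ plays is \emph{due} if $l<t\delta_t/K$ or $l<\Lambda_t\,\sigma^i(l)$.\\
If some arm is due, play one such arm. Otherwise play an arm with the largest sample mean.
\end{framed}

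The next lemma shows that the sample mean of an arm is stable except shortly after a discovery.

\begin{lemma}\label{lem:levels}
There are random functions $x^i(l)\in[0,1]$, each changing only at the discovery times of its arm, with the following property. For $\varepsilon\in(0,1)$ let $Q_\varepsilon=960S^3\varepsilon^{-5}$. On an event $\Omega_\varepsilon$ of probability at least $1-\varepsilon$,
\[
|F^i(l)/l-x^i(l)|\le\varepsilon\qquad\text{for all $i$ and $l$ with } l\ge Q_\varepsilon\sigma^i(l).
\]
\end{lemma}

\begin{proof}
Consider a discovery time $\sigma$ of an arm, and let $y=Z_\sigma$. Define a modified chain on the states seen up to $\sigma$, by redirecting to $y$ every transition that leaves this set. Almost surely $y$ can be reached from all these states, so the modified chain has a unique stationary mean $x$. Set $x^i(l)=x$ from $\sigma$ until the next discovery.

Let $\phi_{zy}(t)$ be the probability that the original chain, started at $z\ne y$, hits $y$ within $t$ transitions. Let $t_{zy}$ be the observed time from the first visit to $z$ until the next visit to $y$. Put $\eta=\varepsilon/(2S^2)$. By the strong Markov property,
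\[
P(t_{zy}<\infty,\ \phi_{zy}(t_{zy})<\eta)\le\eta .
\]
Take a union bound over the pairs of states of all arms. Except with probability $\varepsilon/2$, every discovery then has $\phi_{zy}(\sigma)\ge\eta$ for all states $z$ seen earlier.

This condition is determined by the history up to $\sigma$. Condition on a history that satisfies it. The modified chain hits $y$ from any state within $\sigma$ transitions with probability at least $\eta$. Thus Lemma \ref{lem:wald}(a) applies with $H=\sigma/\eta$.

Run the modified chain from $y$, coupled to agree with the arm until the next discovery, and let $F'$ denote its reward sums. Then $|F^i(l)-F'(l)|\le\sigma$ for all $l$ with $\sigma^i(l)=\sigma$. Let $l_0=\lceil Q_\varepsilon\sigma\rceil$ and $l_{j+1}=\lceil(1+\varepsilon/4)l_j\rceil$. By Chebyshev's inequality,
\[
P\bigl(|F'(l_j)-l_jx|>\varepsilon l_j/4\text{ for some }j\bigr)\le\sum_j\frac{48H}{\varepsilon^2l_j}\le\frac{240}{\eta\varepsilon^3Q_\varepsilon}=\frac\varepsilon{2S}.
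\]
Outside this event, $|F^i(l)-lx|\le\sigma+\varepsilon l/2\le\varepsilon l$ for all $l\ge l_0$ with $\sigma^i(l)=\sigma$. A union bound over the at most $S$ discoveries finishes the proof.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $S\ge K\ge2$ and $J=\lceil(S-K)/2\rceil$. As $n\to\infty$,
\[
\inf_\alpha\sup_{\mathcal M(K,S)}A(n)=(J+o(1))\ln\ln n,
\]
and the same holds for $\bar A(n)$. The policy FD attains this value. The lower bound holds even for irreducible, aperiodic and reversible arms.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Call a horizon $m$ \emph{$Q$-quiet} if $m\ge Q\sigma^i(m)$ for all $i$. On every sample path, the horizons that are not $Q$-quiet have weight at most $S(1+\ln Q)$. For $\varepsilon\in(0,1)$ put
\[
\kappa=\frac{\varepsilon\delta_n}K,\quad Q'=\frac{K(Q_\varepsilon+\Lambda_n)}\varepsilon,\quad
\overline x(m)=\max_ix^i(m),\quad\underline x(m)=\max_i\min_{\kappa m\le l\le m}x^i(l).
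\]
Suppose that $\Omega_\varepsilon$ occurs and that $m\le n$ is $Q'$-quiet. Suppose also that either (i) $\Lambda_t\ge Q_\varepsilon$ for all $t>\varepsilon m$, or (ii) $m$ is $(Q_\varepsilon/\kappa)$-quiet. We claim that
\begin{equation}\label{eq:fd}
\rho(m)\le\overline x(m)-\underline x(m)+\delta_m+7\varepsilon .
\end{equation}

Consider any allocation $(m_i)$. If $m_i\ge Q_\varepsilon\sigma^i(m)$, then $F^i(m_i)\le(\overline x(m)+\varepsilon)m_i$. Otherwise $m_i\le\varepsilon m/K$. Hence $W(m)\le(\overline x(m)+2\varepsilon)m$.

Next consider a step $t\in(\varepsilon m,m]$ at which no arm is due. Every arm then has a play count $l\in[\kappa m,m]$, and $l\ge Q_\varepsilon\sigma^i(l)$ by (i) or (ii). So the chosen arm has sample mean at least $\underline x(m)-\varepsilon$. Let $l_i$ be the play count of arm $i$ just before the last such step at which it is chosen, with $l_i=0$ if there is none. Then $G(m)\ge(\underline x(m)-\varepsilon)\sum_il_i$.

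The plays not counted in $\sum_il_i$ are of three kinds: these last choices, plays in the first $\varepsilon m$ steps, and plays of due arms. Arm $i$ is played while due at most $m\delta_m/K+\Lambda_n\sigma^i(m)+1$ times. Since $m$ is $Q'$-quiet, both $K$ and $\Lambda_n\sum_i\sigma^i(m)$ are at most $\varepsilon m$. So at most $(\delta_m+4\varepsilon)m$ plays are not counted. This proves \eqref{eq:fd}.

We show next that on every sample path,
\begin{equation}\label{eq:cross}
\sum_m\frac{\overline x(m)-\underline x(m)}m\le J\bigl(1+\ln(1/\kappa)\bigr).
\end{equation}
Fix $\theta\in[0,1]$. An upcrossing of arm $i$ is a time $\sigma$ with $x^i(\sigma-1)\le\theta<x^i(\sigma)$. Call it permanent if $x^i$ stays above $\theta$ afterwards. Mark every upcrossing that is not permanent. Mark also one earliest permanent upcrossing among all arms, if there is one. The functions $x^i$ have at most $S-K$ jumps in total, and each upcrossing that is not permanent is followed by its own downward jump. So at most $J$ upcrossings are marked.

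Suppose that $\underline x(m)\le\theta<\overline x(m)$. Then every $x^i$ is at most $\theta$ somewhere in $[\kappa m,m]$, and some arm has an upcrossing in $(\kappa m,m]$. If this upcrossing is permanent, then the earliest permanent one also lies in $(\kappa m,m]$. Thus $m\in[\sigma,\sigma/\kappa)$ for some marked $\sigma$. These horizons have weight at most $J(1+\ln(1/\kappa))$. Integrating over $\theta$ gives \eqref{eq:cross}.

We use \eqref{eq:fd} twice. First take $\varepsilon=\delta_n$, and call $m$ \emph{late} if it is $\max(Q',Q_\varepsilon/\kappa)$-quiet for this $\varepsilon$. Then (ii) holds and $\overline x(m)=\underline x(m)$. Allowing for the failure of $\Omega_{\delta_n}$, the late horizons contribute to $\bar A(n)$ at most
\[
\sum_{m\le n}\frac{\delta_m}m+8\delta_n(1+\ln n)=o(\ln\ln n).
\]
For large $n$, the other horizons have weight at most $C_S\ln\ln n$ on every path, where $C_S$ depends only on $S$.

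For these horizons take $\varepsilon$ fixed. Condition (i) holds for all $m$ beyond a constant, and the horizons that are not $Q'$-quiet have weight $o(\ln\ln n)$. By \eqref{eq:fd} and \eqref{eq:cross}, and allowing for the failure of $\Omega_\varepsilon$,
\[
\bar A(n)\le J\ln(1/\kappa)+8\varepsilon C_S\ln\ln n+o(\ln\ln n).
\]
Since $\ln(1/\kappa)=(1+o(1))\ln\ln n$ and $\varepsilon$ is arbitrary, the upper bound follows.

\emph{Lower bound.} We may assume $J\ge1$. Fix $a\in(0,1/2)$. Arms $2,\dots,K$ have one state each and pay $a$. Arm $1$ starts at state $1$ of the path $1,\dots,2J$. It pays $0$ in odd states and $1$ in even states. It moves from $l$ to $l+1$ with probability $1/\tau_l$ and otherwise stays, and state $2J$ is absorbing. There are $2J+K-1\le S$ states in all. Let $\mathcal P_j$ be the instance in which the path is cut off at state $2j-1$, which is made absorbing. We may assume that the policy has $A(n)\le J\ln\ln n$ on all instances of these forms, since otherwise we are done.

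Let $v=n^{1/(2J)}$. We choose horizons $m_j\in[v^{2j-1},v^{2j}]$ recursively, and set
\[
\tau_{2j-1}=m_j(\ln n)^{a-1},\qquad\tau_{2j}=m_j\ln n .
\]
The instance $\mathcal P_j$ is determined by $m_1,\dots,m_{j-1}$. In it, arm $1$ reaches state $2j-1$ after an expected number $t_j=O(v^{2j-2}\ln n)$ of plays. Comparison with arm $2$ gives $R(m)\ge aET^1(m)-t_j$. The interval $[v^{2j-1},v^{2j}]$ has weight of order $\ln n$, so it contains an $m_j$ with $R(m_j)/m_j=O(\ln\ln n/\ln n)$. For this choice, $ET^1(m_j)=o(\tau_{2j-1})$ under $\mathcal P_j$.

Now consider the full instance and a horizon $m\in[m_j(\ln n)^{2a-1},m_j]$. By \eqref{eq:coin}, arm $1$ leaves state $2j-1$ within $m_j$ steps with probability $o(1)$. Hence $EG(m)\le am+t_j+o(m)=(a+o(1))m$.

A player who always plays arm $1$ reaches state $2j$ in expected time $t_j+\tau_{2j-1}=o(m)$, and leaves it by time $m$ with probability at most $1/\ln n$. So $R(m)\ge(1-a-o(1))m$. The $J$ ranges are disjoint, and each has weight $(1-2a+o(1))\ln\ln n$. Letting $a\to0$ gives the lower bound.

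Finally, for fixed $n$ and a fixed policy, $A(n)$ is continuous in the transition probabilities. Adding small backward probabilities turns any of these paths into an irreducible, aperiodic birth and death chain, which is reversible.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:upper} also gives a statement with no final horizon. Take $\delta_t=\Delta=\delta$ constant and let $n\to\infty$ in \eqref{eq:count}. For stationary arms, ISM then earns within $30\delta$ per play of the best allocation in hindsight at all horizons outside a set of expected weight $O(\delta^{-1}\ln(K/\delta))$. By \eqref{eq:exp}, this weight has an exponential tail. Slow mixing can move the exceptional horizons, but the bound on their weight does not depend on it.

The same policies compete with the Gittins index policy. Let $R_\beta$ be the expected discounted loss against the optimal policy that knows the instance and the discount factor $\beta$. The discounted reward of any policy is $(1-\beta)\sum_m\beta^{m-1}G(m)$, so
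\[
R_\beta\le(1-\beta)\sum_m\beta^{m-1}mE\rho(m).
\]
We have $\int_0^1(1-\beta)\beta^{m-1}d\beta\le m^{-2}$. Also $(1-\beta)\sum_{m>n}m\beta^{m-1}\le2n\beta^n$ for $\beta\le1-1/n$. Hence
\[
\int_0^{1-1/n}R_\beta\,d\beta\le\bar A(n)+2 .
\]
The trivial bound on this integral is $\ln n$. Our policies reduce it to the bounds of Theorems \ref{thm:upper} and \ref{thm:finite}, in one run and without knowing $\beta$.

Both policies spend about $n/\ln n$ plays on exploration, up to a factor $\ln\ln n$ for fixed $K$. They therefore do not have logarithmic regret on a fixed instance. The next section shows that logarithmic regret and uniformity are incompatible.

\section{An Example}\label{sec:example}

Let arm $2$ always pay $1/2$. For a given policy, let $R_0(n)=ET^1(n)/2$ be the regret when arm $1$ stays in a state $0$ that pays $0$. Put $\tau=1+8R_0(n)$. Now replace arm $1$ by a stationary two-state chain that pays its state, with
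\[
p_{01}=\frac3{4\tau},\qquad p_{10}=\frac1{4\tau}.
\]
Its mean is $3/4$ and its eigenvalue gap is $1/\tau$.

With probability $1/4$ the chain starts in state $0$. Playing it throughout then earns at least $3m/4-\tau$ in expectation. By \eqref{eq:coin}, the given policy moves it out of state $0$ within $n$ steps with probability at most $1/4$, and so earns at most $5m/8$ in expectation for $m\le n$. Therefore
\[
R(m)\ge\frac14\Bigl(\frac m8-\tau\Bigr)\quad(m\le n),\qquad
A(n)\ge\frac1{64}\ln\frac n{17(1+8R_0(n))}.
\]

The first inequality gives $\max(R_0(n),R(n))\ge n/200$ for $n\ge16$. So no uniform sublinear bound holds at a single horizon.

The second shows that every policy with $R_0(n)=O(n^{1-c})$ for some $c>0$ has worst-case integrated regret of order $\ln n$. This includes UCB with any fixed exploration constant. It also shows that a policy attaining the rates of this paper must have $R_0(n)=n^{1-o(1)}$.

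In contrast, for any fixed number of arms with at most two states each, the minimax integrated regret is $(1+o(1))\ln\ln n$. Indeed, each $x^i$ then jumps at most once, so every upcrossing is permanent and \eqref{eq:cross} holds with $J=1$. The lower bound construction with $J=1$ uses only such arms.

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case cost of learning rested Markovian arms, summed over time scales, when nothing is known about their mixing. With $S$ states in total it is asymptotic to $\lceil(S-K)/2\rceil\ln\ln n$. For a fixed number of stationary arms of unrestricted size it has order $(\ln\ln n)^2$, and a sample mean based index attains the optimal order in both $n$ and $K$. The leading constant in the second case remains open, as does the optimal dependence on the initial distribution in Theorem \ref{thm:upper}.

\end{document}
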